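# State-space Models of Bounded Depth are Universal Exactly When Infinitely Many Time Constants are Available

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models and networks of leaky integrators are usually given a range of time constants. It has been unclear whether this diversity is needed, or whether width and layer-wise nonlinearity can replace it. We settle the question for continuous-time filters with fading memory. Let the decay rates come from a set $\Lambda\subset(0,\infty)$, with no restriction on width or on the continuous nonlinearities. The least depth that gives universal approximation is one if $\sum_{\lambda\in\Lambda}\lambda=\infty$, and two if $\Lambda$ is infinite with a finite sum. If $\Lambda$ is finite, no finite depth is enough, and the same holds for any fixed stable recurrent matrix. With a single time constant, however, two inputs that depth $L$ cannot distinguish are within $O(2^{-L})$ of each other.

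## 1 Introduction

A state-space model (SSM) alternates linear recurrences with position-wise nonlinear maps. Its time constants are often fixed in advance. The gamma network uses only one [12], the Legendre memory unit uses a prescribed matrix [11], and RetNet uses a geometric sequence [10]. Simulations in computational neuroscience suggest that networks with varied time constants outperform homogeneous ones [8, 9].

This leads to a basic question. **Which sets of time constants make networks of a given depth universal?** When the input enters a bank of linear filters directly, the Müntz theorem gives the answer. To our knowledge, the question has been open for networks with nonlinearities before and between the filters, even for a single time constant. Dimension counting cannot decide it, because unlimited width makes the state infinite-dimensional.

We start from an idea of Wang and Xue [1]. Their Kolmogorov–Arnold construction puts a nonlinearity $\phi$ in front of a linear recurrence, which then computes a weighted sum of the values $\phi(x_t)$. They choose the weights freely. We freeze the weights and let $\phi$ vary. A wide layer then records a measure: the discounted time that the layers below have spent in each state. Universality becomes the question of whether these nested measures determine the input.

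The paper makes three contributions.

1. We determine the least universal depth for every set of positive decay rates. It is always $1$, $2$ or $\infty$.
2. For each fixed stable recurrent matrix and each depth, we construct two inputs that no width and no choice of nonlinearities can distinguish.
3. For a single time constant, we show that the distance between such inputs decays exponentially with depth.

## 2 Background

This section defines the models, recalls the classical criterion, and describes what a layer remembers.

### 2.1 State-space models

Fix a nonempty set $\Lambda\subset(0,\infty)$ of decay rates. The time constants are their reciprocals. Layer $l$ consists of finitely many units

$$\frac{dh^l_i}{dt}=-\lambda^l_i\,h^l_i+\phi^l_i(x,h^1,\dots,h^{l-1}),\qquad \lambda_i^l\in\Lambda .$$

The output is $\psi(x,h^1,\dots,h^L)$. The maps $\phi^l_i$ and $\psi$ are arbitrary continuous functions. All states stay in compact sets, so multilayer perceptrons can replace these maps with arbitrarily small error.

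Following Boyd and Chua [2], we take inputs of bounded amplitude and slope, and run the model from the infinite past. We index an input by age: $x(s)$ is its value $s$ time units ago. The space of *histories* is

$$K=\{x:[0,\infty)\to[-1,1]\ :\ x\text{ is 1-Lipschitz}\}.$$

It is compact under locally uniform convergence. Put $(S_sx)(r)=x(s+r)$. A unit driven by $f\in C(K)$ computes the continuous functional

$$(E_\lambda f)(x)=\int_0^\infty e^{-\lambda s}f(S_sx)\,ds .$$

Let $\mathcal N_0$ consist of the continuous functions of $x(0)$. Let $\mathcal N_{l+1}$ consist of the continuous functions of finitely many functionals $f$ and $E_\lambda f$, with $f\in\mathcal N_l$ and $\lambda\in\Lambda$. Thus $\mathcal N_L$ is the class of depth-$L$ models of all widths.

### 2.2 Universal approximation and the Müntz condition

A causal time-invariant filter with fading memory is identified with a functional $H\in C(K)$. Depth $L$ is *universal* if $\mathcal N_L$ is uniformly dense in $C(K)$. Write $D(\Lambda)$ for the least universal depth, with $D(\Lambda)=\infty$ if there is none.

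The classical architecture applies linear filters to $x$ itself and has a nonlinear readout [2]. It is universal when the functions $e^{-\lambda s}$ span a dense subspace of $L^1(0,\infty)$. By the full Müntz theorem [13], this density is equivalent to

$$\sum_{\lambda\in\Lambda}\frac{\lambda}{1+\lambda^2}=\infty .\tag{1}$$

### 2.3 States and occupation measures

Write $x\sim_l y$ if every member of $\mathcal N_l$ agrees on $x$ and $y$. The equivalence classes are the *level-$l$ states*. They form a compact metrizable space $Q_l$, as one sees by using a countable dense subset of $\mathcal N_l$ as coordinates.

Let $p^l_x(s)\in Q_l$ be the class of $S_sx$. The *occupation measure* $\mu_x^{l,\lambda}$ is the image of $e^{-\lambda s}ds$ under $p_x^l$. By Stone–Weierstrass, $\mathcal N_l$ is dense in $C(Q_l)$. Therefore

$$x\sim_{l+1}y\iff x\sim_l y\ \text{ and }\ \mu_x^{l,\lambda}=\mu_y^{l,\lambda}\ \text{ for all }\lambda\in\Lambda .\tag{2}$$

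For the same reason, depth $L$ is universal exactly when $x\sim_L y$ implies $x=y$.

## 3 Main results

We treat one layer, two layers and finite spectra in turn, and combine them into a classification. We then bound the error for a single time constant.

### 3.1 One-layer SSM

**Proposition 3.1.** *Depth one is universal if and only if $\sum_{\lambda\in\Lambda}\lambda=\infty$.*

The proof is in Appendix A.2. The condition is weaker than (1). A nonlinearity lets the layer examine each level set of the input separately, and arbitrarily fast filters locate the first crossing at which two inputs differ. When the sum is finite, one pulse in a pulse train can be moved, and the change hidden by moving the others.

### 3.2 Two-layer SSM

**Proposition 3.2.** *If $\Lambda$ is infinite, then depth two is universal.*

The proof is in Appendix A.3. Unless the input is eventually periodic, the first-layer state stops repeating in the remote past. The second layer can then use that state to select a bounded window of time. On a bounded window, the Laplace transform is entire, so any bounded infinite set of rates determines the signal.

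### 3.3 SSM with a fixed recurrent matrix

Here we allow more general units. Fix a real matrix $W$ whose eigenvalues have negative real part. Each layer may contain any number of blocks $\dot h=Wh+\phi(x,h^1,\dots,h^{l-1})$. Complex eigenvalues and Jordan blocks are permitted. A finite $\Lambda$ is the case $W=-\operatorname{diag}(\Lambda)$.

**Proposition 3.3.** *For every such $W$, every depth $L$ and every delay $s_*>0$, there are $\gamma>0$ and $x,y\in K$ with*

$$x\sim_L y,\qquad x(s_*)=\gamma,\qquad y(s_*)=-\gamma,\qquad \|x\|_\infty=\|y\|_\infty=\gamma .$$

*Hence every depth-$L$ model, of any width, has error at least $\gamma$ on the delay $H(x)=x(s_*)$.*

The proof is in Appendix A.5. Suppose several input segments all return the first $l$ layers to one common state. When these segments are concatenated, layer $l+1$ sees only a discounted count of each. We arrange the segments into words with equal discounted counts and use those words as the segments of the next level.

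The difficulty is that the durations of the words are prescribed by the level above, and each new segment adds more equations to satisfy. Lemma A.3 solves all of them exactly.

**Remark 3.4.** The rescaled inputs $x/\gamma$ and $y/\gamma$ are also indistinguishable. So if slopes up to $1/\gamma$ are allowed, no depth-$L$ model has smaller worst-case error on the delay than the constant output zero.

### 3.4 Least universal depth

Propositions 3.1–3.3 give the classification.

**Theorem 3.5.** *For every nonempty $\Lambda\subset(0,\infty)$,*

$$D(\Lambda)=\begin{cases}1&\text{if }\sum_{\lambda\in\Lambda}\lambda=\infty,\\[2pt] 2&\text{if }\Lambda\text{ is infinite and }\sum_{\lambda\in\Lambda}\lambda<\infty,\\[2pt] \infty&\text{if }\Lambda\text{ is finite.}\end{cases}$$

### 3.5 Error with a single time constant

The obstruction in Proposition 3.3 never disappears, but it shrinks quickly.

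**Theorem 3.6.** *Let $\Lambda=\{\lambda\}$, $L\ge2$ and $\varepsilon_L=2^{1-L}\lambda^{-1}\ln3$. If $x\sim_Ly$, then $\|x-y\|_\infty\le\varepsilon_L$. Consequently, for every $H\in C(K)$,*

$$\inf_{f\in\mathcal N_L}\|H-f\|_\infty\le\sup\{|H(x)-H(y)|:\|x-y\|_\infty\le\varepsilon_L\}.$$

The proof is in Appendix A.6. Two indistinguishable inputs force a short loop among the states one level down. Each further level halves the length of that loop.

**Remark 3.7.** The exponential bound depends on the layer-wise nonlinearity. A cascade of $L$ linear layers with one rate retains only $L+1$ linear functionals of the input. Some combination of $L+2$ disjoint tents in $[0,1]$, of height $1/(2L+4)$, is then indistinguishable from zero.

## 4 Related Work

**Universality of state-space models.** Boyd and Chua [2] and Maass and Sontag [3] approximate fading-memory filters by filter banks with nonlinear readouts. Li et al. [4] use Müntz-type density for linear RNNs. Recent continuous-time results treat families of time scales [5] and recurrent networks [6]. These theorems let the linear dynamics range over a rich family, as does [1]. Orvieto et al. [7] treat finite discrete sequences using distinct eigenvalues, and [19] compares depth with width for linear SSMs.

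**Restricted time constants.** The gamma model [12] obtains a complete family of kernels from one rate by letting depth grow. FOFE [15] encodes finite strings by discounted symbol counts, a discrete form of our level-zero occupation measure. Benefits of heterogeneous time constants are reported in [8, 9].

**Techniques.** Lemma A.2 is a variant of the averaging-set theorem of Seymour and Zaslavsky [16]. In Lemma A.3 we set aside a reservoir that later removes a small leftover. This idea comes from the absorbing method of Rödl, Ruciński and Szemerédi [17].

## 5 Discussion

Table 1 compares Theorem 3.5 with the classical criterion. Layer-wise nonlinearity removes every density requirement on the spectrum, and only infinitude remains necessary. A geometric sequence of ever slower rates, as in an indefinitely extended RetNet schedule, is a case where the second layer is both needed and sufficient.

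*Table 1: Universality for several sets of rates, with $k=1,2,\dots$*

| Rates | Müntz condition (1) | Least universal depth |
|---|---|---|
| an interval, $\{k\}$, or $\{1/k\}$ | holds | 1 |
| $\{k^2\}$ or $\{2^k\}$ | fails | 1 |
| $\{k^{-2}\}$ or $\{2^{-k}\}$ | fails | 2 |
| any finite set | fails | $\infty$ |

## 6 Conclusion

We classified the sets of time constants that make continuous-time SSMs universal at each depth. Any infinite set works with two layers, and no finite set works at any fixed depth. With one time constant, depth logarithmic in the desired input resolution is enough.

## A Proofs

### A.1 Preliminaries

Write $\hat g$ for the Laplace transform of $g$. We use the one-dimensional area formula: for Lipschitz $h$ and Borel $g\ge0$,

$$\int g\,|h'|\,ds=\int_{\mathbb R}\sum_{s:\,h(s)=u}g(s)\,du .$$

In particular, almost every level set of $h$ is locally finite.

For a fixed matrix $W$, let $k(s)\in\mathbb R^d$ list a basis of the span of the entries of $e^{sW}$. This span is closed under differentiation, so $k(s)=e^{sA}k(0)$ for some matrix $A$. By analyticity, the values of $k$ on any interval span $\mathbb R^d$. Since $k$ decays, all eigenvalues of $A$ have negative real part. The classes $\mathcal N_l$ are defined as before, using the components of

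$$(Ef)(x)=\int_0^\infty k(s)f(S_sx)\,ds .$$

A single rate corresponds to $k(s)=e^{-\lambda s}$ and $A=-\lambda$.

A *segment* is a 1-Lipschitz map $u:[0,|u|]\to[-1,1]$. When endpoint values match, $ux$ is the history that equals $u$ on $[0,|u|]$ and continues with $x$. Periodic repetition is written $u^\infty$.

**Lemma A.1.** *The following hold both for a set of rates and for a fixed matrix.*

*(a) $ux\sim_l uy$ if and only if $x\sim_l y$.*

*(b) If $s<s'$ and $S_sx\sim_lS_{s'}x$, then $S_sx\sim_l u^\infty$, where $u$ is the segment of $x$ on $[s,s']$.*

*(c) If finitely many histories $u_a^\infty$ lie in one level-$l$ class, then so does every infinite concatenation of the segments $u_a$.*

*(d) If $H\in C(K)$ and $|H(x)-H(y)|\le\omega$ whenever $x\sim_ly$, then $\inf_{f\in\mathcal N_l}\|H-f\|_\infty\le\omega$.*

*Proof.* (a) Both sides hold for $l=0$. For the step to level $l$, either side implies $x\sim_{l-1}y$, by induction. For $f\in\mathcal N_{l-1}$,

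$$(Ef)(ux)=\int_0^{|u|}k(s)f(S_s(ux))\,ds+e^{|u|A}(Ef)(x).$$

By induction, the integral is the same for $x$ and $y$. The claim follows because $e^{|u|A}$ is invertible.

(b) By (a), $S_sx=u\,S_{s'}x\sim_l u\,S_sx$. Iterating gives $S_sx\sim_lu^nS_sx$. Classes are closed, so we may let $n\to\infty$.

(c) If $z$ is in the class, then $u_az\sim_lu_au_a^\infty=u_a^\infty$. So the class is preserved by prepending any finite concatenation. Take a limit.

(d) Fix $\epsilon>0$. The pairs with $|H(x)-H(y)|\ge\omega+\epsilon$ form a compact set, and each is separated by a member of $\mathcal N_l$. Hence there are $\Phi=(f_1,\dots,f_n)$ with $f_i\in\mathcal N_l$, and $\delta>0$, such that $|\Phi x-\Phi y|<\delta$ implies $|H(x)-H(y)|<\omega+\epsilon$. Cover $\Phi(K)$ by finitely many $\delta$-balls with centers $\Phi x_i$, and take a subordinate partition of unity $\chi_i$. Then $\sum_iH(x_i)\,\chi_i\circ\Phi$ is within $\omega+\epsilon$ of $H$. ∎

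### A.2 Proof for Proposition 3.1

**Sufficiency.** Let $\sum\lambda=\infty$ and $x\sim_1y$.

Suppose first that $\Lambda$ is bounded. The function $g=x-y$ has $\hat g=0$ on $\Lambda$. Put $c=1/(2\sup\Lambda)$. Since $|\hat g(1/w)|\le2|w|^2/\operatorname{Re}w$, the function

$$G(z)=(z+c)^{-2}\,\hat g\big(1/(z+c)\big)$$

is bounded and analytic on $\operatorname{Re}z>0$. It vanishes at $z_\lambda=1/\lambda-c\in[1/(2\lambda),1/\lambda]$, and $\sum z_\lambda/(1+z_\lambda^2)=\infty$. The Blaschke condition says that this sum is finite for positive zeros of a nonzero bounded analytic function on the half-plane. Hence $G=0$ and $x=y$.

Suppose now that $\Lambda$ is unbounded. Put $g_u=\mathbf 1[x>u]-\mathbf 1[y>u]$. By (2), $\hat g_u=0$ on $\Lambda$. For almost every $u$, the function $g_u$ has finitely many jumps on each bounded interval. If such a $g_u$ is not zero almost everywhere, it vanishes almost everywhere before some $s_0$ and is a constant $\pm1$ on some $(s_0,s_0+\delta)$. Then

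$$|\hat g_u(\lambda)|\ge\lambda^{-1}e^{-\lambda s_0}(1-2e^{-\lambda\delta})>0$$

for large $\lambda$, a contradiction. So $x-y=\int g_u\,du=0$.

**Necessity.** Let $B=11\sum\lambda<\infty$, and give $\mathcal M=\operatorname{span}\{e^{-\lambda s}:\lambda\in\Lambda\}$ the supremum norm on $[0,\infty)$. Newman's inequality [14] states that $\|g'\|\le B\|g\|$ for $g\in\mathcal M$.

Put $\Delta=1/(4B)$ and $t_j=j\Delta$. Every $s\ge0$ is within $2\Delta$ of some $t_j$ with $j\ge2$, so $\|g\|\le2\sup_{j\ge2}|g(t_j)|$. For $\delta=(\delta_j)_{j\ge2}\in\ell^1$, define $\Gamma\delta\in\mathcal M^*$, and for $\|\delta\|_1\le\Delta/4$ also $\Psi(\delta)\in\mathcal M^*$, by

$$(\Gamma\delta)(g)=\sum_{j\ge2}\delta_jg(t_j),\qquad\Psi(\delta)(g)=\sum_{j\ge2}\int_{t_j}^{t_j+\delta_j}g .$$

By Hahn–Banach and $c_0^*=\ell^1$, every $e\in\mathcal M^*$ equals $\Gamma\zeta$ for some $\zeta$ with $\|\zeta\|_1\le2\|e\|$. Newman's inequality also gives

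$$\|\Psi(\delta)-\Psi(\delta')-\Gamma(\delta-\delta')\|\le\tfrac1{16}\|\delta-\delta'\|_1 .$$

Set $\delta_1=\Delta/16$ and $e_0(g)=-\int_{t_1}^{t_1+\delta_1}g$, so $\|e_0\|\le\Delta/16$. We solve $\Psi(\delta)=e_0$ by the iteration of Graves [18]. Start at $\delta=0$ and repeatedly add a $\Gamma$-preimage of the residual, chosen as above. The residual shrinks by a factor of at least $8$ each time. The steps have total norm at most $\Delta/7$, so they stay in the domain and converge to a solution. Taking $g=e^{-\lambda s}$ gives

$$\sum_{j\ge1}e^{-\lambda t_j}=\sum_{j\ge1}e^{-\lambda(t_j+\delta_j)}\qquad(\lambda\in\Lambda).$$

Let $\beta(s)=\max(0,\min(1,\Delta/4)-|s|)$. Define $x(s)=\sum_{j\ge1}\beta(s-t_j)$ and $y(s)=\sum_{j\ge1}\beta(s-t_j-\delta_j)$. The tents in each sum do not overlap. Thus $x,y\in K$, $x\ne y$ and $x(0)=y(0)$. For every continuous $\phi$,

$$\int_0^\infty e^{-\lambda s}\phi(x(s))\,ds=\frac{\phi(0)}\lambda+\sum_{j\ge1}e^{-\lambda t_j}\int_{\mathbb R} e^{-\lambda s}\big(\phi(\beta(s))-\phi(0)\big)ds .$$

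The same value is obtained for $y$. Hence $x\sim_1y$. ∎

### A.3 Proof for Proposition 3.2

By Proposition 3.1, we may assume that $\Lambda$ is bounded. It then has a finite accumulation point. A bounded measurable function that is periodic beyond some age has a Laplace transform meromorphic on $\mathbb C$. Therefore:

$(\ast)$ Two such eventually periodic functions whose transforms agree on $\Lambda$ are equal almost everywhere.

Write $p_x=p_x^1$. Call a level-one state *special* if it contains an eventually periodic history. By $(\ast)$, that history is unique. By Lemma A.1(b), any state visited twice by one history is special.

Suppose $p_x(s)$ is special for arbitrarily large $s$. For each such $s$, replace the tail $S_sx$ by the eventually periodic history in its class. By Lemma A.1(a), the resulting histories are all equivalent to $x$. They are eventually periodic, so they coincide. They agree with $x$ on arbitrarily long initial intervals, so $x$ is eventually periodic.

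It follows that if $x$ is not eventually periodic, then beyond some age $p_x$ is injective and avoids the special states.

Now let $x\sim_2y$. By (2), their level-one occupation measures agree. There are three cases.

- **Both are eventually periodic.** Then $x=y$ by $(\ast)$.
- **Exactly one is, say $x$.** All states in the Borel set $p_x([0,\infty))$ are special, so $p_y$ eventually avoids this set. Its complement has measure zero for $x$ and positive measure for $y$, a contradiction.
- **Neither is.** Let $B_T$ be the complement of $p_x([T,\infty))\cup p_y([T,\infty))$. By eventual injectivity, these Borel sets increase to $Q_1$. The function
$$\mathbf 1_{B_T}(p_x(s))\,x(s)-\mathbf 1_{B_T}(p_y(s))\,y(s)$$
vanishes for $s\ge T$. Its transform vanishes on $\Lambda$, because the current input is a function of the state. By $(\ast)$, it is zero almost everywhere. Letting $T\to\infty$ gives $x=y$. ∎

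### A.4 Words with equal discounted counts

**Lemma A.2.** *Let $f_\alpha$ be finitely many $C^1$ curves in a finite-dimensional space $V\neq0$, each defined on an open interval. Suppose their values positively span $V$ and their derivatives span $V$. For every $R$ there are $n$ and $\epsilon>0$ with the following property. If $|v|\le R$ and $Z\subset\mathbb R$ has measure at most $\epsilon$, then*

$$v=\sum_jf_{\alpha_j}(\rho_j)$$

*with at most $n$ terms, where the $\rho_j$ lie outside $Z$ and are pairwise at least $\epsilon$ apart.*

*Proof.* Let $\mathcal S$ be the set of finite sums of values. Choose $\dim V$ points on the curves whose derivatives form a basis. By the inverse function theorem, $\mathcal S$ contains a ball. Being closed under addition, it contains arbitrarily large balls. Finitely many values positively span $V$, so rounding coefficients shows that every vector is within a fixed distance of $\mathcal S$. These two facts give $\mathcal S=V$.

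Fix $v_0$. We may therefore write it as a sum $\sigma(\rho)=\sum_{j\le n}f_{\alpha_j}(\rho_j)$ that includes three copies of the chosen points. The derivative $d\sigma$ remains surjective after deleting any two coordinates. So its kernel projects onto every pair of coordinates, and contains a vector $e$ with nonzero, pairwise distinct entries.

The implicit function theorem gives a $C^1$ map $\rho(v,t)$, for $v$ near $v_0$ and $|t|\le t_0$, with $\sigma(\rho(v,t))=v$ and $\partial_t\rho(v_0,0)=e$. After shrinking the domain, every $\rho_j$ and every difference $\rho_i-\rho_j$ with $i\ne j$ has $t$-derivative at least some $c>0$ in absolute value. For each $v$, the values of $t$ that violate a requirement have measure at most $(n+n^2)\epsilon/c$. This is less than $2t_0$ for small $\epsilon$. Compactness of $\{|v|\le R\}$ makes $n$ and $\epsilon$ uniform. ∎

An *alphabet* is a finite set of letters, each with a positive duration. For a word $w$ and a letter $a$, define the discounted count

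$$\kappa_a(w)=\sum_{s:\ a\text{ starts at age }s\text{ in }w^\infty}k(s).$$

**Lemma A.3.** *Let $m\ge2$ and $\tau_1,\dots,\tau_m>0$. There are an alphabet and words $w_1,\dots,w_m$ of durations $\tau_1,\dots,\tau_m$ such that*

$$\kappa_a(w_1)=\dots=\kappa_a(w_m)\quad\text{for every letter }a,$$

*and $w_1,w_2$ begin with different letters.*

*Proof.* **Step 1: a partition problem.** Let $X=\bigsqcup_i\{i\}\times[0,\tau_i)$. Let $V$ be the quotient of $(\mathbb R^d)^m$ by the diagonal $\{(v,\dots,v)\}$, with $A$ acting in each slot. Define $F(i,s)\in V$ to have

$$(I-e^{\tau_iA})^{-1}k(s)=\sum_{j\ge0}k(s+j\tau_i)$$

in slot $i$ and zero elsewhere. Then $F(\xi+r)=e^{rA}F(\xi)$ within each interval of $X$, and the values of $F$ at interior points span $V$. Every slot integrates to $\int_0^\infty k$, so $\int_XF=0$.

It suffices to partition $X$ into finitely many half-open intervals and sort them into groups with two properties. The intervals in a group have equal length, and the values of $F$ at their left endpoints sum to zero. Each group is then a letter, and the $i$-th interval of $X$ spells $w_i$.

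**Step 2: a reservoir.** The values of $F$ span $V$ and have integral zero, so they lie in no closed half-space through the origin. Hence they positively span $V$. The derivatives $AF$ span $V$ as well.

Choose interior points whose values form a basis, and add the point $(1,0)$. Lemma A.2 supplies further distinct interior points that cancel their sum. We obtain a finite set $\Pi\subset X$ with

$$\sum_{\xi\in\Pi}F(\xi)=0,\qquad\operatorname{span}F(\Pi)=V,\qquad(1,0)\in\Pi,\quad(2,0)\notin\Pi .$$

Fix $\delta>0$ so that the intervals $\xi+[0,\delta)$, for $\xi\in\Pi$, are disjoint and lie in $X$. Their union is the *reservoir*. For any interval $J\subset[0,\delta)$, the intervals $\xi+J$ form a valid group. The remainder $X'$ of $X$ is a finite union of intervals, and $\int_{X'}F=0$.

**Step 3: the remainder is nearly balanced.** On an auxiliary line, define the profile

$$P_a(\ell,v)(t)=e^{(t-a)A}v\,\mathbf 1_{[a,a+\ell)}(t),\qquad P=P_0 .$$

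*Placing* the interval $\xi+[0,\ell)$ at $a$ contributes $P_a(\ell,F(\xi))$. A *move* is a function $P_a(\ell,v)-P_b(\ell,v)$.

Let $\eta>0$ be small and $M=\lceil\eta^{-1/2}\rceil$. A move is *small* if $\ell\le\eta$ and $|v|\le1$. Write $f\equiv g$ if $f-g$ is a sum of $O(M)$ small moves. All implied constants are independent of $\eta$, and we chain this relation only a bounded number of times. By cutting and linearity, a move with $\ell\le M\eta$ and $|v|=O(1)$ is a sum of $O(M)$ small moves.

We need two relations. Cutting a profile into $M$ equal parts and shifting each to the origin gives

$$P(M\ell,u)\equiv P(\ell,G_\ell u),\qquad G_\ell=\sum_{j=0}^{M-1}e^{j\ell A},\tag{3}$$

for $\ell\le\eta$ and $|u|=O(1)$. Since $M\eta\to0$, we have $\|G_\ell^{-1}\|=O(1/M)$.

Cutting $P(\alpha+\beta,c)$ at $\alpha$ or at $\beta$ gives

$$P(\alpha,c)+P_\alpha(\beta,e^{\alpha A}c)=P(\beta,c)+P_\beta(\alpha,e^{\beta A}c).$$

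Therefore, for $\alpha,\beta\le M\eta$ and $|c|=O(1)$,

$$P\big(\alpha,(I-e^{\beta A})c\big)\equiv P\big(\beta,(I-e^{\alpha A})c\big).\tag{4}$$

Now let $r<\eta$ and $|v|=O(1)$. Put $\alpha=Mr$, $\beta=M\eta$ and $c=(I-e^{\beta A})^{-1}G_r^{-1}v$. Since $A$ is invertible, $|c|=O(1/(M^2\eta))=O(1)$. Applying (3), (4) and (3) gives

$$P(r,v)\equiv P(\alpha,G_r^{-1}v)\equiv P\big(\beta,(I-e^{\alpha A})c\big)\equiv P(\eta,v')\tag{5}$$

for some $v'$.

Cut each component of $X'$ into intervals of length $\eta$ and at most one shorter interval. Place all of them at the origin, and let $f$ be the total profile. The number of shorter intervals is bounded independently of $\eta$, so (5) gives $f\equiv P(\eta,v_*)$ for some $v_*$.

Moves have integral zero, and so does $f$. Thus $A^{-1}(e^{\eta A}-I)v_*=0$, which forces $v_*=0$. Hence $-f$ is a sum of $O(M)$ small moves.

**Step 4: the reservoir supplies the moves.** For $\Pi'\subset\Pi$, define the curve

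$$f_{\Pi'}(\rho)=e^{\rho A}\sum_{\xi\in\Pi'}F(\xi),\qquad\rho\in(\delta/3,2\delta/3).$$

The values and the derivatives of these curves each span $V$, and $f_{\Pi\setminus\Pi'}=-f_{\Pi'}$. Lemma A.2 applies with $R=1$, giving $n$ and $\epsilon$ independent of $\eta$. Take $\eta<\min(\epsilon,\delta/3)$.

Treat the small moves $P_a(\ell,v)-P_b(\ell,v)$ one at a time. Let $Z$ be the $\eta$-neighborhood of all parameters $\rho$ used earlier. Its measure is $O(nM\eta)$, which is at most $\epsilon$ for small $\eta$. Use the lemma to write $v=\sum_jf_{\Pi_j}(\rho_j)$. The intervals $[\rho_j,\rho_j+\ell)$ lie in $(\delta/3,\delta)$ and are disjoint from each other and from those used earlier.

Place $\xi+[\rho_j,\rho_j+\ell)$ at $a$ if $\xi\in\Pi_j$, and at $b$ if $\xi\in\Pi\setminus\Pi_j$. Together these intervals contribute exactly the required move.

**Step 5: the letters.** The total profile is now identically zero. Cut the auxiliary line at the endpoints of all placed intervals. The subintervals of $X$ lying over any one resulting piece form a valid group.

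The unused reservoir consists of finitely many groups $\{\xi+J:\xi\in\Pi\}$, which we make into separate letters. The one with $0\in J$ begins $w_1$. It does not begin $w_2$, because $(2,0)\notin\Pi$. ∎

### A.5 Proof for Proposition 3.3

We first show that Lemma A.3 gains one layer. Suppose each letter $a$ is assigned a segment $u_a$ of its duration, vanishing at both ends, and all $u_a^\infty$ lie in one level-$l$ class. Let $x_i$ be the history spelled by $w_i^\infty$.

By Lemma A.1(c), every tail of $x_i$ that starts at a letter boundary lies in that class. Let $f\in\mathcal N_l$. If $a$ starts at age $s$ and $0\le r\le|u_a|$, then Lemma A.1(a) shows that $f(S_{s+r}x_i)$ depends only on $a$ and $r$. Call it $f_a(r)$. Then

$$(Ef)(x_i)=\sum_a\left(\int_0^{|u_a|}f_a(r)e^{rA}\,dr\right)\kappa_a(w_i).$$

This does not depend on $i$. Hence all $x_i$ lie in one level-$(l+1)$ class.

Now choose alphabets from the top down. Let $\Sigma_0$ have two marked letters of duration one. Given $\Sigma_j$, apply Lemma A.3 to the durations of its letters, listing the marked ones first. This spells each letter of $\Sigma_j$ as a word over a new alphabet $\Sigma_{j+1}$. Mark the first letters of the first two words, which are distinct. Stop at $\Sigma_L$, with marked letters $a\ne b$.

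Choose $0<\gamma\le\min(1,s_*)$ so that $2\gamma$ is at most the durations of $a$ and $b$. Put $u_a(s)=\max(0,\gamma-|s-\gamma|)$, and give $u_b$ the same formula with the opposite sign. All other letters of $\Sigma_L$ get the zero segment.

The periodic histories of the letters of $\Sigma_L$ are equivalent at level zero. By induction, those of $\Sigma_{L-l}$ are equivalent at level $l$. The two letters of $\Sigma_0$ therefore give histories that are equivalent at level $L$ and take the values $\gamma$ and $-\gamma$ at age $\gamma$. Prepend the zero segment of length $s_*-\gamma$ to both and apply Lemma A.1(a). ∎

### A.6 Proof for Theorem 3.6

We drop $\lambda$ from the notation for occupation measures. The support of $\mu^0_x$ is the closure of the range of $x$. So that closure, and $\operatorname{osc}x=\sup x-\inf x$, depend only on the level-one state.

For $i=1,2$, define functions of the level-one state by

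$$h_i(x)=\int_0^\infty e^{-\lambda s}x(s)^i\,ds,\qquad v_i(x)=\lambda h_i(x)-x(0)^i .$$

Then $\frac d{ds}h_i(S_sx)=v_i(S_sx)$. If $v_1(x)=v_2(x)=0$, the probability measure $\lambda\mu^0_x$ has variance zero, so $x$ is constant.

**Lemma A.4.** *Let $l\ge1$ and let $z\in K$ have period $\tau$. If some $x\ne z$ satisfies $x\sim_lz$, then $\operatorname{osc}z\le2^{-l}\tau$.*

*Proof.* We may assume that $z$ is nonconstant and $\tau$ is its least period. The slope bound gives the case $l=1$. Let $l\ge2$ and write $p=p^{l-1}$.

Suppose $p_z$ is injective on $[0,\tau)$. Its image is then an embedded circle. By (2) and continuity, $p_x$ stays on this circle. So $p_x(s)=p_z(\theta(s))$ for a continuous $\theta$ with $\theta(0)=0$, where $p_z$ is extended periodically to $\mathbb R$. At each point of the circle some $v_i$ is nonzero, so $h_i\circ p_z$ is locally a $C^1$ diffeomorphism. Thus $\theta$ is $C^1$, and differentiating $h_i\circ p_x=h_i\circ p_z\circ\theta$ gives $\theta'=1$. Hence $x=z$, a contradiction.

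So $p_z$ repeats a state within one period. Taking the shorter of the two arcs, $p_z(s)=p_z(s')$ for some $0<s'-s\le\tau/2$. By Lemma A.1(b), $S_sz\sim_{l-1}z'$ for a history $z'$ of period $s'-s$. Minimality of $\tau$ gives $z'\ne S_sz$. By induction, $\operatorname{osc}z=\operatorname{osc}z'\le2^{-(l-1)}\tau/2$. ∎

From now on let $p=p^{L-1}$, and define the discounted number of visits to a state $q$ by

$$N_x(q)=\sum_{s:\,p_x(s)=q}e^{-\lambda s}.$$

**Lemma A.5.** *If $x\sim_Ly$, then $N_x(p_x(s))\le N_y(p_x(s))$ for almost every $s$ such that $S_sx$ is nonconstant.*

*Proof.* The function $N_x$ is Borel. Indeed, it is the supremum of $\sum_Je^{-\lambda\max J}\mathbf 1_{p_x(J)}$ over finite families of disjoint compact intervals with rational endpoints. Let $B=\{N_x>N_y\}$. The area formula gives

$$\int_B|v_i|\,d\mu_x^{L-1}=\int_{\mathbb R}\ \sum_{q\in B,\ h_i(q)=u}N_x(q)\,du,$$

and likewise for $y$. The two left sides are finite, and they are equal by (2). Since $N_x>N_y$ on $B$, the set $B\cap\{h_i=u\}$ is empty for almost every $u$. So the left side is zero for $i=1,2$. Hence, for almost every $s$, $p_x(s)\in B$ implies that $S_sx$ is constant. ∎

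*Proof of the theorem.* Let $x\sim_Ly$ and $x\ne y$. By Lemma A.1(a), we may remove their longest common initial segment. They then differ at arbitrarily small ages. Put $\tau=\lambda^{-1}\ln3$. The ranges of $x$ and $y$ have the same closure, so it suffices to prove $\operatorname{osc}x\le2^{1-L}\tau$. Suppose this fails.

Let $C\subset Q_{L-1}$ be the set of states of histories with a period at most $\tau$. Every such history has a period in $[\tau/2,\tau]$, so $C$ is compact. The state $p_x(0)$ contains two distinct histories. By Lemma A.4, it is not in $C$. Hence for small $s$ we have $p_x(s)\notin C$, and in particular $S_sx$ is nonconstant.

By Lemma A.1(b), visits of $y$ to a state outside $C$ are more than $\tau$ apart. Visits after age $\tau$ therefore contribute at most $\sum_{n\ge1}3^{-n}=1/2$ to $N_y$. For almost every small $s$, Lemma A.5 gives $N_y(p_x(s))\ge e^{-\lambda s}>1/2$. So there is $b(s)\le\tau$ with

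$$p_y(b(s))=p_x(s).$$

Moreover, $b(s)\to0$ as $s\to0$. A positive limit point would give a return to $p_y(0)$ within time $\tau$, putting that state in $C$.

Since $x$ is nonconstant, there is $\epsilon>0$ such that $O=\{u:|u-x(0)|>\epsilon\}$ has $\mu^0_x(O)>0$. Suppose $s,b(s)<\epsilon$. The histories $S_sx$ and $S_{b(s)}y$ have the same level-zero measure $\nu$. By the slope bound, $x$ avoids $O$ on $[0,s]$ and $y$ avoids $O$ on $[0,b(s)]$. Thus

$$e^{-\lambda s}\nu(O)=\mu^0_x(O)=\mu^0_y(O)=e^{-\lambda b(s)}\nu(O),$$

so $b(s)=s$. It follows that $x(s)=y(s)$ for almost every small $s$, and by continuity for all small $s$. This is a contradiction.

The approximation bound follows from Lemma A.1(d). ∎

## B Limitations

The results concern uniform approximation in continuous time over an infinite past. If the model starts from zero at a known time and runs for a bounded horizon, one unit can serve as a clock, and two layers with one rate suffice. Input-dependent rates and nonlinear feedback are outside our model.

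We do not bound the widths or weights needed in the positive results. Proposition 3.3 gives no explicit lower bound on $\gamma$, so the exponential rate in Theorem 3.6 may not be optimal.
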